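# THE PRICE OF RESTARTING A KRYLOV DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov–Schur method and its relatives keep a Krylov decomposition small by shifting, purging, and locking. We ask how fast any method built from these operations can converge when it holds $m$ vectors and its basis suffers worst-case errors. For a matrix with distinct eigenvalues the answer is governed by one number: replace the eigenvalues by tiny discs, delete the best $m$ discs, and evaluate the Green's function of the rest at the wanted eigenvalue. No method, however adaptive, exceeds a constant multiple of the rate obtained by deleting $3m$ discs. Conversely, a simple method that knows the spectrum and carries enough digits attains the rate up to a factor $m^2$ and logarithmic terms. As an application, we consider matrices of order $n$ whose eigenvalues are spread evenly over a planar region, such as complex Gaussian matrices. For $n^{3/4}\log n\le m\le n/\log n$ and an explicit range of precisions, an interior eigenvector costs $\exp(\Theta(n/m))$ matrix-vector products, although in exact arithmetic two vectors and $n-1$ products suffice. Our model treats locking as exact and requires starting vectors with comparable eigencomponents.

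**Key words.** large eigenproblem, Krylov decomposition, restarting, deflation, rounding error, Green's function

**AMS subject classifications.** 15A18, 31A15, 65F15, 65G50

## 1. Introduction and background.

The subject of this paper is what a Krylov eigensolver loses by being restarted. To pose the question for all restarting strategies at once, we need a list of the operations they use, and so we first review how these operations arose.

Let $A$ be a matrix of order $n$. The Arnoldi process builds an orthonormal basis for the Krylov subspace
$$\mathcal K_k(y)=\operatorname{span}\{y,Ay,\dots,A^{k-1}y\}.$$
When the basis outgrows the available storage, part of it must be given up. Sorensen [22] showed how to pass, without further products by $A$, to a smaller subspace whose starting vector is $q(A)y$. The roots of the polynomial $q$ are called shifts. Lehoucq and Sorensen [17] added procedures for locking converged vectors that are wanted and purging those that are not.

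Stewart [23] put these procedures on a common footing by introducing the Krylov decomposition
$$AU=UB+ub^{\mathrm H},\tag{1.1}$$
in which $B$ and $b$ are arbitrary. Such a decomposition can be expanded, subjected to similarities and to translations of $u$, truncated, and deflated. Different choices give exact shifts, harmonic shifts, or arbitrary ones [4]. Stewart showed that the decompositions computed by his Krylov–Schur method are backward stable, and he suggested that the freedom in (1.1) might have further uses.

It is natural to ask how much this freedom can buy. In exact arithmetic the question is degenerate. A method that shifts at all the unwanted eigenvalues finds any eigenvector with two stored vectors and $n-1$ products. In finite precision, however, a component that has been removed comes back at the level of the errors. The method must then keep the offending eigenvector in storage or remove it again. It may exchange the stored eigenvectors as often as it likes, so no fixed polynomial approximation problem obviously describes what it can do.

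We will show that there is such a problem. Let $\lambda_0$ be the wanted eigenvalue. For a proper subset $E$ of the spectrum, form the union of the closed discs of radius $\delta$ about the eigenvalues not in $E$. Let $g_E$ be the Green's function of the complement with pole at infinity, extended by zero to the discs. Set
$$\gamma_m(\delta)=\max\{\,g_E(\lambda_0):\ \lambda_0\in E,\ |E|\le m\,\}.\tag{1.2}$$
This is the asymptotic rate of the best polynomial filter for the blurred spectrum when $m$ eigenvalues are deflated free of charge.

Our results concern matrices with distinct eigenvalues, in the model of section 2. In that model errors of size $\epsilon$ are taken in the worst case, locking is exact, and starting vectors have comparable eigencomponents. The tolerance $\tau\ge\epsilon$ is small compared with the gaps and the reciprocal condition number of the eigenvectors.

1. A method that holds $m<n/3$ vectors and is sure to converge in $T$ products satisfies
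$$T\,\gamma_{3m}(\delta)\ge\tfrac16\log(1/\tau),\qquad \delta=(\epsilon/T)^{O(\log 2T\,\log 2m)}.$$
This holds even if the method knows $A$ completely and observes the errors (Theorem 4.1).

2. Given the spectrum and enough digits, a method that locks one vector at a time and uses prescribed shifts attains the rate (1.2), up to a factor $m^2$ and logarithmic terms (Theorem 5.2).

3. Suppose the eigenvalues are spread evenly over a planar region and the conditioning is polynomial in $n$. For $n^{3/4}\log n\le m\le n/\log n$, and from order $n/m+\log^2n$ up to $n^{1/4}$ digits, an interior eigenvector costs $\exp(\Theta(n/m))$ products. Thus the storage needed for polynomial cost is of order $n/\log n$ (Theorem 6.2).

These results have several antecedents. The replacement of eigenvalues by small clusters is due to Greenbaum [13], who used it to explain the Hermitian Lanczos recurrence. Musco, Musco, and Sidford [19] bounded from below the degree of polynomials that are small on such clusters. Morgan [18] explained the value of retained Ritz vectors as a deflation of the spectrum, and our first result is a converse to that explanation. Beattie, Embree, and Rossi [2] and Beattie, Embree, and Sorensen [3] gave upper bounds for the error of polynomial restarting in exact arithmetic, and Embree [10] showed that exact shifts can fail.

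Among impossibility results, the theorem of Faber and Manteuffel [11] excludes optimal short recurrences but does not limit the speed of other methods. The recent lower bounds for linear systems in [7, 8] do not restrict storage and therefore cannot exceed $n$. We know of no earlier lower bound that applies, matrix by matrix, to all restarting strategies.

Section 2 defines the class of methods. Section 3 describes a particular choice of errors and reduces a run under these errors to a family of rational functions. The lower and upper bounds are proved in sections 4 and 5 and applied to interior eigenvalues in section 6. Section 7 discusses the scope of the results. We write $\|\cdot\|$ for the 2-norm. The standard potential theory we use may be found in [20].

## 2. Restarted Krylov methods.

We assume throughout that $\|A\|\le1$ and that the spectrum $\Lambda$ consists of $n$ distinct points. Let $X$ be a matrix of unit eigenvectors $x_\lambda$. Fix a number $\Gamma\ge\max\{n,10\}$ such that
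$$\|X\|\,\|X^{-1}\|\le\Gamma,\qquad |\lambda-\mu|\ge1/\Gamma\quad(\lambda\ne\mu\text{ in }\Lambda).\tag{2.1}$$
The error level and the tolerance satisfy
$$0<\epsilon\le\tau\le\Gamma^{-20}.\tag{2.2}$$

We write a vector as $y=\sum_\lambda y(\lambda)x_\lambda$ and call the $y(\lambda)$ its coordinates. Then $|y(\lambda)|\le\Gamma\|y\|$ and $\|y\|\le\Gamma\max_\lambda|y(\lambda)|$. A nonzero vector $v$ is *balanced* if $|v(\lambda)|\le\Gamma|v(\mu)|$ for all $\lambda,\mu$. A Gaussian vector is balanced with high probability once $\Gamma$ is replaced by a fixed power of itself. For $D\subset\Lambda$, let $\mathcal X_D$ be the span of the corresponding eigenvectors.

By [23, Theorem 2.2], a Krylov decomposition has the same space as an Arnoldi decomposition. On splitting the latter at its last zero subdiagonal element, we see that this space has the form
$$\mathcal V=\mathcal X_D\oplus\mathcal K_k(y),\tag{2.3}$$
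where $y$ vanishes on $D$ and has at least $k$ nonzero coordinates. We call $(D,k,y)$ a *state*. An eigenvalue $\lambda$ has *converged* if $x_\lambda$ is within $\tau$ of $\mathcal V$.

**DEFINITION 2.1.** *A restarted Krylov method begins in a state $(\emptyset,1,v)$ with $v$ balanced. Each step consists of the following operations.*

1. *An expansion, which increases $k$ by one at the cost of one product by $A$. It has no effect if $\mathcal V$ is invariant.*
2. *Any finite sequence of contractions and lockings. A contraction passes to any state whose space lies in $\mathcal V$ but not in $\mathcal X_D$. Locking a converged $\lambda\notin D$ passes to $(D\cup\{\lambda\},\,k-1,\,(A-\lambda I)y)$.*
3. *Optionally a fresh start, which passes to $(D,1,y)$, where $y$ is a balanced vector with its coordinates in $D$ set to zero. It is mandatory if $k=0$.*
4. *An error, which replaces $y$ by a vector $\hat y$ that vanishes on $D$ and satisfies*
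$$\|r(A)(\hat y-y)\|\le\epsilon\,\|x+r(A)y\|\qquad(x\in\mathcal X_D,\ \deg r<k).\tag{2.4}$$

*The method has storage $m$ if $\dim\mathcal V\le m$ at all times. Its decisions may depend in any way on $A$ and on the past.*

Similarities and translations do not change $\mathcal V$, and a truncation is a contraction. The definition therefore covers all choices of shifts and the purging of converged or locked vectors. Locking is an idealized deflation, in which the method receives the exact eigenvector. The new space is the limit of (2.3) as $y(\lambda)\to\infty$.

Condition (2.4) says that replacing each basis vector $x+r(A)y$ by $x+r(A)\hat y$ changes an orthonormal basis by at most $\epsilon$ in norm. The relation (1.1) remains exactly true, with the same $B$ and $b$.

The following lemma confirms that a contraction is a polynomial filter, except on the locked coordinates.

**LEMMA 2.2.** *Let $y$ have more than $k$ nonzero coordinates, and let $(D',k',y')$ be a contraction of $(D,k,y)$. Then $D'\subset D$ and $y'=x+q(A)y$, where $x\in\mathcal X_D$ and $q$ is a nonzero polynomial of degree at most $k-k'$.*

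*Proof.* A nonzero polynomial of degree less than $k$ leaves at least two coordinates of $y$ nonzero. Hence $\mathcal V$ contains no eigenvector outside $\mathcal X_D$, and $D'\subset D$.

Write $y'=x+q(A)y$ with $\deg q<k$. Since the new space is not in $\mathcal X_D$, we have $q\neq0$. Since $A^ky\notin\mathcal V$, the vector $A^{k-\deg q}y'$ is not in $\mathcal V$. Thus $k-\deg q\ge k'$. □

## 3. Replenishing errors.

It is commonly said that rounding errors keep every eigenvector present in a Krylov sequence. For the lower bound we use errors that do just this. In this section we assume that $m\le n-2$.

Given a state with $k\geq1$, choose a set $J\subset\Lambda\setminus D$ of $k$ eigenvalues that maximizes the volume
$$\prod_{\lambda\in J}|y(\lambda)|\prod_{\{\lambda,\mu\}\subset J}|\lambda-\mu|.$$
Let $\chi(z)=\prod_{\lambda\in J}(z-\lambda)$ and $E=D\cup J$. We say that the eigenvalues in $E$ are *held*. There are at most $m$ of them. Define
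$$a(\lambda)=|y(\lambda)\chi'(\lambda)|\quad(\lambda\in J),\qquad a(\mu)=|y(\mu)\chi(\mu)|\quad(\mu\notin E),$$
and scale $y$ so that $\min_{\lambda\in J}a(\lambda)=1$.

By Lagrange interpolation, every $w\in\mathcal V$ satisfies
$$w(\mu)=\sum_{\lambda\in J}\omega_{\mu\lambda}w(\lambda)\quad(\mu\notin E),\qquad \omega_{\mu\lambda}=\frac{y(\mu)\chi(\mu)}{y(\lambda)\chi'(\lambda)(\mu-\lambda)}.\tag{3.1}$$
Exchanging $\lambda$ for $\mu$ multiplies the volume by $|\omega_{\mu\lambda}|$. Hence $|\omega_{\mu\lambda}|\le1$, and so $a(\mu)\le2$ for $\mu\notin E$.

Set $\eta=\epsilon/\Gamma^3$. The *replenishing error* acts on each $\mu\notin E$ with $a(\mu)<\eta$. It increases the modulus of $y(\mu)$, keeping its phase if it has one, until $a(\mu)=\eta$.

This leaves the coordinates in $E$ alone and changes each $\omega_{\mu\lambda}$ by at most $\eta\Gamma$. A vector $w\in\mathcal V$ therefore moves by at most $\|X\|\,n\eta\Gamma\,\|X^{-1}\|\,\|w\|\le\epsilon\|w\|$, so that (2.4) holds. Afterwards (3.1) is still valid with the same $J$, and still $|\omega_{\mu\lambda}|\le1$.

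A subscript $t$ will denote these quantities after the error of step $t$. Put
$$\alpha_t=\max_{\mu\notin E_t}a_t(\mu),\qquad\text{so that}\qquad \eta\le\alpha_t\le2.$$

**THEOREM 3.1.** *Let a method run under replenishing errors. For all $s\le t$ such that steps $s+1,\dots,t$ contain no fresh start, there are rational functions $f_{st}$ with $f_{st}=f_{sj}f_{jt}$ for $s\le j\le t$ and*
$$f_{st}(z)=p_{st}(z)+\sum_{\lambda\in J_s}\frac{c_\lambda}{z-\lambda},\tag{3.2}$$
*where $p_{st}$ is a polynomial of degree at most $t-s$. Moreover,*
$$|c_\lambda|\le\frac{\alpha_t}{a_s(\lambda)}\le2\quad(\lambda\in J_s),\qquad |f_{st}(\lambda)|\le\frac{\alpha_t}{a_s(\lambda)}\le\frac2\eta\quad(\lambda\notin E_s).\tag{3.3}$$

*Proof.* Consider step $j$. The vector $y_{j-1}$ has no zero coordinate outside $D_{j-1}$. We claim that at each point between the expansion and the error there is a nonzero polynomial $q$ such that $\deg q+k\le k_{j-1}+1$ and $y(\lambda)=q(\lambda)y_{j-1}(\lambda)$ whenever the right-hand side is nonzero.

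This is true with $q=1$ after the expansion, and locking preserves it. It implies that $y$ has at least $n-|D_{j-1}|-\deg q\ge n-m+k>k$ nonzero coordinates. By Lemma 2.2, contraction also preserves it.

Let $q_j$ be the final polynomial of step $j$, including the scaling, and let $\pi=q_{s+1}\cdots q_t$. Since the errors never decrease a coordinate,
$$|y_t(\lambda)|\ge|\pi(\lambda)y_s(\lambda)|\qquad(\lambda\in\Lambda).\tag{3.4}$$
Equality holds if $\lambda$ has never been locked and is not replenished in steps $s+1,\dots,t$.

Now set $f_{st}=\pi\chi_t/\chi_s$. The product rule is immediate, and (3.2) follows from $\deg\pi+k_t-k_s\le t-s$. Since $\chi_ty_t$ vanishes on $E_t$, (3.4) gives $|\pi(\lambda)\chi_t(\lambda)y_s(\lambda)|\le\alpha_t$ for every eigenvalue. Dividing by $a_s(\lambda)$ gives (3.3). □

## 4. A lower bound.

A special case shows why (1.2) is relevant. Suppose that there are no errors, lockings, or fresh starts, but that every shift is at least $\epsilon$ away from the spectrum. A vector within $\tau$ of $x_{\lambda_0}$ has the form $f(A)v$, where $\deg f\le T$ and all but at most $m-1$ roots of $f$ are shifts. Let $E$ consist of $\lambda_0$ and the eigenvalues closer than $\epsilon$ to a root. On the discs of radius $\epsilon/T$ about the other eigenvalues, $|f|\le2e\Gamma^2\tau|f(\lambda_0)|$. The Bernstein–Walsh inequality then gives $T\gamma_m(\epsilon/T)\ge\frac12\log(1/\tau)$.

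Purging defeats this argument. A method can let a held component grow by any amount, remove it with one shift, and use the storage for another. Over a long run every eigenvalue may be treated in this way. The following theorem shows that little is gained.

**THEOREM 4.1.** *Assume (2.1) and (2.2). Suppose that a restarted Krylov method with storage $m<n/3$, run under replenishing errors, makes $\lambda_0$ converge within $T$ steps. Let*
$$Q=(1+\log_2T)(1+\log_2m),\qquad\delta=(\epsilon/T)^{50Q}.$$
*Then*
$$T\,\gamma_{3m}(\delta)\ge\tfrac16\log(1/\tau).$$

The proof needs two lemmas. The first lets us suppose that eigenvalues are taken up and released in batches.

**LEMMA 4.2.** *Consider a family of intervals in $\{1,\dots,T\}$ such that no integer lies in more than $m$ of them. The intervals can be enlarged so that each integer lies in at most $2m-1$ of them, and those containing it have at most $Q$ distinct left endpoints and at most $Q$ distinct right endpoints.*

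*Proof.* Call the element of an interval that is divisible by the highest power of two its pivot. Among the intervals with a given pivot, list the right endpoints as $r_1\ge r_2\ge\cdots$. Replace $r_i$ by $r_{i'}$, where $i'$ is the largest power of two not exceeding $i$. Treat the left endpoints symmetrically.

An integer that lay in $j\ge1$ of these intervals now lies in at most $2j-1$, and one that lay in none still lies in none. The group has at most $1+\log_2m$ endpoints on each side.

If the pivot is an odd multiple of $2^i$, its intervals stay strictly between the two adjacent multiples of $2^{i+1}$. Hence a given integer meets at most one group for each $i$. □

Fix a stretch of at most $T$ steps with no fresh start, and give the index $j$ to the step leading from time $j$ to time $j+1$. An *episode* of $\lambda$ is a maximal interval of indices $j$ with $\lambda\in E_j$. Enlarge the episodes by Lemma 4.2, and let $\hat E_j\supset E_j$ be the set of eigenvalues having an enlarged episode that contains $j$. Write $g_j=g_{\hat E_j}$, with $\delta$ as in the theorem.

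A *window* is an interval of indices $W=\{s,\dots,t-1\}$. We write
$$f_W=f_{st},\qquad p_W=p_{st},\qquad G_W=\sum_{j\in W}g_j.$$
The *depth* $d(W)$ of a nonempty window is the number of distinct left endpoints plus the number of distinct right endpoints of the enlarged episodes that contain it. Thus $d(W)\le2Q$.

An eigenvalue is *exposed* in $W$ if none of its enlarged episodes contains $W$. We use two consequences of these definitions.

- $G_W$ is harmonic outside the $\delta$-discs about the exposed eigenvalues.
- If $\lambda$ is exposed, a nonempty intersection of $W$ with an episode of $\lambda$ is deeper than $W$. Indeed, the enlarged episode contributes an endpoint that no interval containing $W$ can have on that side.

**LEMMA 4.3.** *Let $\Theta=T/\epsilon$. For every nonempty window $W$ and every $z$,*
$$|p_W(z)|\le\Theta^{14(2Q+1-d(W))}e^{G_W(z)}.\tag{4.1}$$
*If $\lambda$ is exposed in $W$ and is not held at the first index of $W$, then*
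$$|f_W(z)-f_W(\lambda)|\le\Theta^{-2}e^{G_W(z)}\qquad(|z-\lambda|\le\delta).\tag{4.2}$$

*Proof.* We begin with two estimates. Note that $\Theta\ge T\Gamma^{20}$ and $Q\le(\log_2\Theta)^2$. Comparison with a single disc gives $g_j(\lambda)\le\log(3/\delta)\le\Theta$. If $\lambda\in E_j$, then $g_j$ is positive and harmonic for $|z-\lambda|<1/(2\Gamma)$. By Harnack's inequality,
$$|g_j(z)-g_j(\lambda)|\le8\Gamma|z-\lambda|\,g_j(\lambda)\le1/T\qquad(|z-\lambda|\le\Theta^{-2}).\tag{4.3}$$

Next, $p_{j,j+1}$ has degree at most one. By (3.2) and (3.3) it is bounded by $3/\eta$ at two eigenvalues outside $E_j$, and hence by $18\Gamma/\eta\le\Theta^2$ for $|z|\le2$. Therefore
$$|f_{j,j+1}(z)|\le\Theta^3\qquad(|z-\lambda|=\Theta^{-2},\ \lambda\in\Lambda).\tag{4.4}$$

We now use downward induction on the depth. Set $P=\Theta^{14(2Q-d(W))}$, so that $|p_{W'}|\le Pe^{G_{W'}}$ for every deeper window $W'$. Let $\lambda$ be exposed in $W=\{s,\dots,t-1\}$. Let $j_1<\dots<j_h$ be the indices in $W$ at which $\lambda$ is not held. There is at least one. With $j_{h+1}=t$, factor
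$$f_W=f_0f_1\cdots f_h,\qquad f_0=f_{s,j_1},\qquad f_i=f_{j_i,j_{i+1}}.$$

Let $H_i$ be the sum of $g_j(\lambda)$ over those indices $j$ in the window of $f_i$ at which $\lambda$ is held, and let $H=H_0+\dots+H_h$. By (4.3),
$$H\le G_W(z)+1\qquad(|z-\lambda|\le\Theta^{-2}).\tag{4.5}$$

For $i\ge1$ we have $f_i=f_{j_i,j_i+1}f_{W'}$, where $W'$ is empty or is the intersection of $W$ with an episode of $\lambda$. On the circle $|z-\lambda|=\Theta^{-2}$, the induction hypothesis, (3.2), and (4.3) give
$$|f_{W'}|\le Pe^{H_i+1}+2m\Theta^2\le\Theta^3Pe^{H_i}.$$
By (4.4), $|f_i|\le\Theta^6Pe^{H_i}$ on this circle. Since $\lambda\notin E_{j_i}$, the function $f_i$ is analytic inside it, and there
$$f_i(z)=f_i(\lambda)+(z-\lambda)\phi_i(z),\qquad|\phi_i(z)|\le2\Theta^8Pe^{H_i}.\tag{4.6}$$

Substitute (4.6) into $F=f_1\cdots f_h$ and expand. A term with $l$ factors $\phi_i$ contains at most $l+1$ runs of consecutive values $f_i(\lambda)$. The product over such a run is the value at $\lambda$ of a single function $f_{s't'}$ with $\lambda\notin E_{s'}$. By (3.3) its modulus is at most $2/\eta\le\Theta^2$, however long the run may be. Consequently, for $|z-\lambda|\le\delta$,
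$$
\begin{aligned}
|F(z)-F(\lambda)|&\le\Theta^2e^{H-H_0}\sum_{l\ge1}\bigl(2T\Theta^{10}P|z-\lambda|\bigr)^l\\
&\le2\Theta^{13}P\,|z-\lambda|\,e^{H-H_0}.
\end{aligned}\tag{4.7}
$$
Here we have used $P\le\Theta^{28Q}$ and $\delta=\Theta^{-50Q}$. In particular, $|F(z)|\le2\Theta^2e^{H-H_0}$. If $\lambda\notin E_s$, then $f_W=F$, and (4.5) and (4.7) give (4.2).

In general the window of $f_0$ is empty or deeper than $W$. On the $\delta$-disc about $\lambda$ we may therefore write $f_0=c/(z-\lambda)+\psi$, with $|c|\le2$ and $|\psi|\le\Theta Pe^{H_0}$. Then
$$f_W(z)-\frac{cF(\lambda)}{z-\lambda}=\psi(z)F(z)+c\,\frac{F(z)-F(\lambda)}{z-\lambda}.$$
The left-hand side differs from $p_W$ only by the principal parts at other eigenvalues, which total at most $4\Gamma^2$. Hence on this disc
$$|p_W|\le5\Theta^{13}Pe^H\le\Theta^{14}Pe^{G_W}.$$

This establishes (4.1) on the discs about all exposed eigenvalues. Outside them $\log|p_W|-G_W$ is subharmonic, and it is bounded above at infinity because $\deg p_W\le|W|$. The maximum principle completes the induction. □

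*Proof of Theorem 4.1.* Stop the run when $\lambda_0$ first converges, say in step $t\le T$, and apply the replenishing error if it has not yet been applied. Then $\lambda_0$ has never been locked, and some $w\in\mathcal V_t$ is within $2\tau$ of $x_{\lambda_0}$. The coordinates of $w$ are within $2\Gamma\tau$ of those of $x_{\lambda_0}$.

Since $|\omega_{\mu\lambda}|\le1$, equation (3.1) forces $\lambda_0\in J_t$. It then gives $|\omega_{\mu\lambda_0}|\le4\Gamma^2\tau$ for all $\mu\notin E_t$. Thus
$$\alpha_t\le8\Gamma^2\tau\,a_t(\lambda_0).\tag{4.8}$$

Let $s\le t$ be the last step in which there was a fresh start or $\lambda_0$ was replenished, with $s=0$ if there was none. If $\lambda_0$ was replenished, then $a_s(\lambda_0)=\eta$. Otherwise $y_s$ comes from a balanced vector, and $\Gamma^{-2}\le a_s\le2$. In either case
$$a_s(\lambda_0)\le2,\qquad a_s(\lambda)\ge a_s(\lambda_0)/(2\Gamma^2)\quad(\lambda\notin D_s).$$
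Put $\theta=\alpha_t/a_s(\lambda_0)$, so that $\theta\ge\eta/2\ge\Theta^{-2}$. By (3.3), the residues of $f_{st}$ and its values at the eigenvalues outside $E_s$ are at most $2\Gamma^2\theta$ in modulus.

Because $\lambda_0\in J_t$, the function $f_{st}$ is analytic at $\lambda_0$. Equality holds in (3.4) at $\lambda_0$. Hence $a_t(\lambda_0)/a_s(\lambda_0)$ equals $|f_{st}(\lambda_0)|$ if $\lambda_0\in J_s$, and equals $|f_{st}'(\lambda_0)|$ otherwise. By Cauchy's estimate and (4.8), there is a point $z_0$ with
$$|z_0-\lambda_0|=\frac1{4\Gamma},\qquad|f_{st}(z_0)|\ge\frac{\theta}{32\Gamma^3\tau}.$$
In particular $f_{st}$ is not constant, so $s<t$. The principal parts contribute at most $8\Gamma^4\theta$ at $z_0$, whence
$$|p_{st}(z_0)|\ge\frac\theta{64\Gamma^3\tau}.\tag{4.9}$$

Apply Lemma 4.3 to $W=\{s,\dots,t-1\}$. On the $\delta$-disc about an exposed $\lambda\notin E_s$, (4.2) gives
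$$|p_{st}|\le2\Gamma^2\theta+\theta e^{G_W}+4\Gamma^4\theta\le5\Gamma^4\theta e^{G_W}.$$
Let $g_j'$ be the Green's function obtained by deleting $\hat E_j\cup E_s\cup\{\lambda_0\}$, a set of at most $3m$ eigenvalues. The sum $G'=\sum_{j\in W}g'_j$ dominates $G_W$ and is harmonic outside the discs just considered. By the maximum principle, $|p_{st}|\le5\Gamma^4\theta e^{G'}$ everywhere. With (4.9) and (2.2) this yields
$$e^{G'(z_0)}\ge\frac1{320\Gamma^7\tau}\ge\tau^{-1/2}.$$
Finally, Harnack's inequality gives $g'_j(z_0)\le3g'_j(\lambda_0)\le3\gamma_{3m}(\delta)$, and the theorem follows. □

## 5. Locking and filtering.

We now show that the rate (1.2) can nearly be attained without purging. The shifts will follow an equilibrium measure. As in Richardson iteration [12], they must be ordered so that no partial product amplifies the errors too much.

For the ordering we use a theorem of Kulkarni, Reis, and Rothvoss [15]. Given vectors $v_1,\dots,v_M$ of norm at most one in a real Euclidean space, there are random signs such that every partial sum $\sum_{j\le t}\pm v_j$ is subgaussian with an absolute constant in every unit direction. The halving argument below is the one used in kernel thinning [9].

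**LEMMA 5.1.** *Let $\delta\le1/10$, and let $\nu$ be a probability measure in $|z|\le2$ whose support is at least $\delta$ away from $\Lambda$. For every $M$ there are points $\sigma_1,\dots,\sigma_M$ in the support such that*
$$\Bigl|\sum_{j\le t}\log|\lambda-\sigma_j|-t\int\log|\lambda-\zeta|\,d\nu(\zeta)\Bigr|\le C\log(1/\delta)\sqrt{\log(\Gamma M)}\tag{5.1}$$
*for all $\lambda\in\Lambda$ and $t\le M$. Here $C$ is an absolute constant.*

*Proof.* The kernel $\log(6/|z-\zeta|)$ defines an inner product on the signed measures of finite energy in $|z|\le3$ [16, Chapter I]. Let $e_z$ be the uniform probability measure on the circle of radius $\delta/2$ about $z$. Its squared norm is $L=\log(12/\delta)$, and $\langle e_\lambda,e_\zeta\rangle=\log(6/|\lambda-\zeta|)$ when $|\lambda-\zeta|\ge\delta$.

Call the maximum of the left-hand side of (5.1) the discrepancy of a sequence. Take a sequence of length $2M'$ with discrepancy $\Delta$, and apply the quoted theorem to the differences $e_{\sigma_{2j-1}}-e_{\sigma_{2j}}$. By a union bound there are signs for which all partial sums have inner products $O(L\sqrt{\log(\Gamma M')})$ with all the $e_\lambda$. Keeping from each pair the point with the positive sign gives a sequence of length $M'$ with discrepancy at most
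$$\Delta/2+O\bigl(L\sqrt{\log(\Gamma M')}\bigr).$$

Start with $2^iM$ independent samples from $\nu$. By Hoeffding's inequality they can be chosen with discrepancy $o(2^i)$ as $i\to\infty$. Halve $i$ times and take $i$ large. The added terms carry geometrically decreasing weights, and their sum gives (5.1). □

**THEOREM 5.2.** *There is an absolute constant $C$ with the following property. Assume (2.1) and (2.2), and let $m<n$ and $\delta\le\Gamma^{-3}$. For a positive integer $M$ put*
$$\kappa=\log(M/\tau)+\log(1/\delta)\sqrt{\log(\Gamma M)}.$$
*If*
$$M\gamma_m(\delta)\ge Cm\kappa\qquad\text{and}\qquad\log(1/\epsilon)\ge C\kappa,$$
*then a restarted Krylov method with storage $m+1$ makes $\lambda_0$ converge within $m(M+1)$ steps, whatever the errors (2.4). Its shifts are fixed in advance from the spectrum.*

*Proof.* Let $E$ attain the maximum in (1.2). We lock members of $E$ one at a time until $\lambda_0$ converges. Suppose that $D\subset E\setminus\{\lambda_0\}$ has been locked.

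We first choose the next eigenvalue. Consider the equilibrium measure of the discs about $\Lambda\setminus D$, and let $\beta_\mu$ be its mass on the circle about $\mu$. In the complement of the discs about $\Lambda\setminus E$, the function $g_E-g_D$ is the Green potential of the part of this measure belonging to $E\setminus D$. By comparison with the exterior of one disc, the Green kernel between $\lambda_0$ and any point of these circles is at most $\log(9/\delta^2)$. Since $g_D(\lambda_0)=0$,
$$\gamma_m(\delta)\le3\log(1/\delta)\sum_{\mu\in E\setminus D}\beta_\mu.$$

The same representation holds with $D\cup\{\mu\}$ in place of $E$. Comparison with the disc of radius $1/(2\Gamma)$ about $\mu$ gives
$$g_{D\cup\{\mu\}}(\mu)\ge\beta_\mu\log\frac1{2\Gamma\delta}\ge\tfrac12\beta_\mu\log(1/\delta).$$
Hence there is a $\mu\in E\setminus D$ for which $g:=g_{D\cup\{\mu\}}(\mu)\ge\gamma_m(\delta)/(6m)$.

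Let $\nu$ be the equilibrium measure of the discs about $\Lambda\setminus(D\cup\{\mu\})$. The integral $\int\log|z-\zeta|\,d\nu(\zeta)$ has one value at the centers of these discs and is larger by $g$ at $\mu$. The shifts of Lemma 5.1 therefore satisfy
$$\prod_{j=s+1}^t\frac{|\lambda-\sigma_j|}{|\mu-\sigma_j|}\le\Psi e^{-g(t-s)}\qquad(\lambda\notin D\cup\{\mu\},\ 0\le s\le t\le M),\tag{5.2}$$
where $\Psi\geq1$ and $\log\Psi=O(\kappa)$. After a fresh start we take $M$ steps, the $j$th of which expands $(D,1,y)$ and contracts to $(D,1,(A-\sigma_jI)y)$.

Normalize so that $y(\mu)=1$, and set $Y=2\Gamma\Psi$. As long as all coordinates are at most $Y$, an error followed by renormalization changes each by at most $4\epsilon\Gamma^2Y^2$. By (5.2), after $t$ steps
$$|y(\lambda)|\le\Gamma\Psi e^{-gt}+4(t+1)\Psi\epsilon\Gamma^2Y^2\qquad(\lambda\ne\mu).$$
If $C$ is large enough, the second term is at most $\tau/(2\Gamma)$ for $t\le M$, so the bound $Y$ persists by induction. At $t=M$ the first term is also at most $\tau/(2\Gamma)$. Thus $\|y-x_\mu\|\le\tau$.

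One more step locks $\mu$ and starts afresh. There are at most $m$ such stages, and the dimension never exceeds $|D|+2\le m+1$. □

Together the two theorems show that this simple method can imitate any other.

**COROLLARY 5.3.** *Suppose that some method with storage $m<n/3$ makes $\lambda_0$ converge within $T$ steps under all errors of level $\epsilon$. Put*
$$\ell=\log(1/\epsilon)\,\log^4\bigl(\Gamma T\log(1/\epsilon)\bigr).$$
*Then the method of Theorem 5.2, with storage $3m+1$, does so within $Cm^2T\ell$ steps under all errors of level $e^{-C\ell}$. Here $C$ is an absolute constant.*

*Proof.* Take $\delta$ from Theorem 4.1, so that $\gamma_{3m}(\delta)\ge1/T$. Apply Theorem 5.2 with $3m$ in place of $m$ and with $M$ a sufficiently large multiple of $mT\ell$. For this choice $\kappa=O(\ell)$. □

## 6. Interior eigenvalues.

If the spectrum is real, the polynomial $1-(z-\lambda_0)^2/5$ shows that $\gamma_1(\Gamma^{-4})$ is at least a constant times $\Gamma^{-2}$. Every eigenvalue can then be reached with two vectors at a cost polynomial in $\Gamma$ and $\log(1/\tau)$. A spectrum that covers a planar region behaves quite differently.

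Fix a constant $a\ge1$. Let $\mathbb D$ be a disc of radius $R\ge1/a$ and center $z_*$ inside the unit disc. We make the following assumptions.

- (a) Every disc in $\mathbb D$ of radius $\rho\ge a\sqrt{(\log n)/n}$ contains at least $\rho^2n/a$ eigenvalues whose mutual distances are at least $h=1/(a\sqrt n)$.
- (b) Every horizontal strip of width $w\ge n^{-1/2}$ contains at most $awn$ eigenvalues.
- (c) $\Gamma\le n^a$, $\tau=\Gamma^{-20}$, and $|\lambda_0-z_*|\le R/2$.

In this section $c$ and $C$ denote positive constants depending only on $a$, and $n$ is sufficiently large.

The upper estimate in the next lemma is a form of the screening by many small conductors studied by Rauch and Taylor [21]; see also [6].

**LEMMA 6.1.** *If $\delta\le\Gamma^{-3}$ and $\sqrt{n\log(1/\delta)}\le m\le cn$, then*
$$e^{-Cn/m}\le\gamma_m(\delta)\le e^{-cn/m}.$$

*Proof.* For the lower estimate, put $w=m/(2an)$. Let $E$ consist of the eigenvalues with $|\operatorname{Im}(\lambda-\lambda_0)|\le w$. By (b), $|E|\le m$. The function $g_E$ is positive and harmonic in the concentric strip of half this width. It is at least $\log2$ at $\lambda_0+5$, since all the discs lie in $|z|\le2$. A Harnack chain of $O(1/w)$ discs gives $g_E(\lambda_0)\ge e^{-Cn/m}$.

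For the upper estimate, let $|E|\le m$, and let $M(\rho)$ be the maximum of $g_E$ on $|z-z_*|\le\rho$. Set $\Delta=512a^2m/n$. The annulus $R/2<|z-z_*|<R$ contains at least $R/(8\Delta)$ disjoint open concentric bands of width $2\Delta$. Call a band good if it contains at most $\Delta^2n/(32a)$ points of $E$. At most $32am/(\Delta^2n)\le R/(16\Delta)$ bands are not good, so at least $R/(16\Delta)$ are good.

In a good band, let $z_0$ maximize $g_E$ on the middle circle, and let $\mathbb B$ be the disc of radius $\Delta$ about $z_0$. By (a), within $\Delta/4$ of $z_0$ there are at least $\Delta^2n/(32a)$ eigenvalues $\lambda_i\notin E$ at mutual distances at least $h$. Let $S$ be the sum of the Green's functions of $\mathbb B$ with poles at these $\lambda_i$. Then $S(z_0)\ge\Delta^2n/(32a)$.

At most $9r^2/h^2$ of the $\lambda_j$ lie within a distance $r\ge h$ of $\lambda_i$. Hence on the circle $|z-\lambda_i|=\delta$,
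$$S(z)\le\log\frac{2\Delta}\delta+\sum_{j\ne i}\log\frac{4\Delta}{|\lambda_i-\lambda_j|}\le\frac{m^2}n+\frac{72\Delta^2}{h^2}\le73a^2\Delta^2n.$$
Since $g_E$ vanishes on the $\delta$-discs about the $\lambda_i$, the maximum principle gives
$$g_E\le\Bigl(1-\frac{S}{73a^2\Delta^2n}\Bigr)\max_{\mathbb B}g_E$$
on the rest of $\mathbb B$. Thus $g_E(z_0)\le(1-c)\max_{\mathbb B}g_E$.

It follows that $M$ grows by a fixed factor across every good band, so that $M(R)\ge e^{cn/m}M(R/2)$. On the other hand, the maximum principle applied to $g_E(z)-\log|z-z_*|$ on $|z-z_*|\ge R/2$ gives $M(R)\le M(R/2)+\log2$. These two inequalities bound $M(R/2)$, and hence $g_E(\lambda_0)$, as claimed, after a decrease in $c$. □

**THEOREM 6.2.** *Assume (2.1) and (a)–(c). Let*
$$n^{3/4}\log n\le m\le\frac n{\log n},\qquad C\Bigl(\frac nm+\log^2n\Bigr)\le\log\frac1\epsilon\le n^{1/4}.$$
*Let $T_*$ be the least number of steps in which a restarted Krylov method with storage $m$ can make $\lambda_0$ converge under all errors (2.4). Then*
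$$e^{cn/m}\le T_*\le e^{Cn/m}.$$
*For the lower bound, the lower restriction on $\log(1/\epsilon)$ may be replaced by $\epsilon\le\tau$.*

*Proof.* Suppose a method succeeds in $T\le e^{n/m}$ steps. In Theorem 4.1 we then have $Q=O(n^{1/4})$ and $\log(1/\delta)=O(\sqrt n)$, which is less than $m^2/n$. Lemma 6.1, applied with $3m$, gives $T\ge1/\gamma_{3m}(\delta)\ge e^{cn/m}$.

For the upper bound, apply Theorem 5.2 with $m-1$ in place of $m$ and $\delta=\Gamma^{-3}$. By Lemma 6.1 and the inequality $n/m\ge\log n$, we may take $M=\lceil e^{Cn/m}\rceil$. Then
$$\kappa=O\bigl(n/m+\sqrt{n/m}\,\log n\bigr)=O(n/m+\log^2n),$$
so the condition on $\epsilon$ is met. □

For example, with $\log^3n$ digits, $n/\log n$ vectors give polynomial cost and $o(n/\log n)$ vectors do not. With at most $n^{3/4}$ vectors the cost is at least $\exp(cn^{1/4}/\log n)$.

The hypotheses hold for a normal matrix whose eigenvalues form a square grid, so the difficulty is not one of conditioning. They also hold for a typical non-Hermitian matrix.

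**COROLLARY 6.3.** *Let $Z$ have independent centered complex Gaussian entries of variance $1/n$, and fix $r<1$. With probability tending to one, the conclusions of Theorem 6.2 hold for $A=Z/4$, with $\Gamma=n^6$, at every eigenvalue with $|\lambda_0|\le r/4$. The constants depend only on $r$.*

*Proof.* Apply [1, Theorem 1.4] to a perturbation of the zero matrix. With probability tending to one, $\|Z\|\le4$, the eigenvalue gaps are at least a constant times $n^{-5}$, and some eigenvector matrix has condition number $O(n^2)$. Normalizing its columns costs at most a factor $\sqrt n$. This gives (2.1).

The eigenvalues of $Z$ form a determinantal process, so their number in any Borel set is a sum of independent Bernoulli variables [14]. Their mean density is at most $n/\pi$. For large $n$ it is at least $n/4$ on any fixed compact subset of the open unit disc. Chernoff's bound on $O(\sqrt n)$ strips of width $n^{-1/2}$ gives (b).

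For (a), use square cells of side $8/\sqrt n$ centered on a grid of spacing $16/\sqrt n$. Within the compact subset, any $j$ given cells are all free of eigenvalues with probability at most $e^{-16j}$. A square block of $p$ cells is therefore at least half empty with probability at most $2^pe^{-8p}\le e^{-7p}$. There are $O(n^{3/2})$ blocks, so with probability tending to one every block with $p\ge\log n$ is at least half occupied. Choosing one eigenvalue from each occupied cell gives (a).

Finitely many discs $\mathbb D$ account for all the stated $\lambda_0$. □

## 7. Concluding remarks.

Every decomposition produced under replenishing errors satisfies (1.1) exactly for the original matrix. The slowdown in Theorem 6.2 is therefore invisible to a backward error analysis of the individual decompositions. It belongs to the run as a whole.

The lower bound limits what can be guaranteed under errors of size $\epsilon$. We have not proved that the errors of a particular floating-point implementation, or independent random errors, have the same effect. Both bounds treat locking as exact, and the upper bound uses knowledge of the spectrum, so that it shows what is possible but is not a practical algorithm. For general matrices the two bounds differ by a factor of about three in storage, a factor $m^2\ell$ in products, and a polylogarithmic factor in digits.

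The results also indicate where improvements must be sought. Beyond these factors, no rule for choosing shifts, retained vectors, or times to purge can improve the guarantee. One must leave the class of Definition 2.1. Shift-and-invert and Davidson-type methods do so, as does the compression of Casulli, Kressner, and Shao [5], which gives up the relation (1.1). Our bounds say nothing about these methods or about block decompositions.

## REFERENCES

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[2] C. Beattie, M. Embree, and J. Rossi, *Convergence of restarted Krylov subspaces to invariant subspaces*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 1074–1109.

[3] C. A. Beattie, M. Embree, and D. C. Sorensen, *Convergence of polynomial restart Krylov methods for eigenvalue computations*, SIAM Rev., 47 (2005), pp. 492–515.

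[4] Z. Bujanović and Z. Drmač, *A new framework for implicit restarting of the Krylov–Schur algorithm*, Numer. Linear Algebra Appl., 22 (2015), pp. 220–232.

[5] A. A. Casulli, D. Kressner, and N. Shao, *Lanczos with compression for symmetric eigenvalue problems*, arXiv:2602.20948, 2026.

[6] S. J. Chapman, D. P. Hewett, and L. N. Trefethen, *Mathematics of the Faraday cage*, SIAM Rev., 57 (2015), pp. 398–417.

[7] C. Chen, E. N. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[9] R. Dwivedi and L. Mackey, *Kernel thinning*, J. Mach. Learn. Res., 25 (2024).

[10] M. Embree, *The Arnoldi eigenvalue iteration with exact shifts can fail*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 1–10.

[11] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

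[12] B. Fischer and L. Reichel, *A stable Richardson iteration method for complex linear systems*, Numer. Math., 54 (1988), pp. 225–242.

[13] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[14] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv., 3 (2006), pp. 206–229.

[15] J. Kulkarni, V. Reis, and T. Rothvoss, *Optimal online discrepancy minimization*, in Proc. 56th ACM Symposium on Theory of Computing, 2024.

[16] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, Berlin, 1972.

[17] R. B. Lehoucq and D. C. Sorensen, *Deflation techniques for an implicitly restarted Arnoldi iteration*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 789–821.

[18] R. B. Morgan, *On restarting the Arnoldi method for large nonsymmetric eigenvalue problems*, Math. Comp., 65 (1996), pp. 1213–1230.

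[19] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. 29th ACM–SIAM Symposium on Discrete Algorithms, 2018.

[20] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[21] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., 18 (1975), pp. 27–59.

[22] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[23] G. W. Stewart, *A Krylov–Schur algorithm for large eigenproblems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 601–614.
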